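# On the number of samples required by sparse real-valued projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the exponent that governs the number of samples in stable Compressed Sensing when each column of the $m\times n$ projection matrix has at most $d$ non-zero entries, which may be arbitrary real numbers. Fix $d\ge3$ and $\epsilon>0$, and let $k\ge n^\epsilon$. If Basis Pursuit recovers every $k$-sparse signal, or if any decoder has an $\ell_1/\ell_1$ guarantee with a fixed constant, then $n=O(k(m/k)^{d/2+\epsilon})$. For the $\ell_1/\ell_1$ guarantee, binary matrices reach every exponent below $d/2$, so real weights do not improve the exponent. On a random pattern with Gaussian weights, a voting decoder based on alignment exactly recovers all $k$-sparse signals up to the exponent $d/2-1$ (for $d\ge4$). On the same pattern, no choice of weights takes Basis Pursuit beyond the exponent $\lceil (d+2)/3\rceil$ (for $d\ge9$).**

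Keywords: Compressed sensing, sparse real matrices, alignment, lower bounds

## I. INTRODUCTION

Compressed Sensing (CS) seeks a $k$-sparse, or nearly $k$-sparse, signal $x\in\mathbb R^n$ from samples $y=Px$, where $P\in\mathbb R^{m\times n}$. The standard convex decoder is Basis Pursuit (BP):

$$\arg\min_{\hat x}\|\hat x\|_1\quad\text{s.t.}\quad P\hat x=y. \tag{1}$$

Combinatorial decoders use a matrix with only $d$ non-zeros per column and let the samples vote on the coefficients [2][3]. They are usually regarded as faster than BP but more demanding in samples.

Abdolhosseini Moghadam and Radha [1] interpreted these decoders as recursive $\ell_1$ minimizers. They replaced the ones of a sparse binary matrix by real numbers, in order to gain stability, and replaced voting by *alignment*. Their RIP-2 claim conflicts with the density lower bounds of [4][5], and we do not use it. Their proposal nevertheless raises two basic questions. How many samples can real weights save? And once real weights are allowed, which kind of decoder needs fewer samples?

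We study both questions for fixed $d$. Say that a method reaches the *exponent* $c$ if it handles signal lengths $n$ of order $k(m/k)^c$. Equivalently, it needs about $k(n/k)^{1/c}$ samples. Our results are as follows, where both impossibility results assume $k\ge n^{\Omega(1)}$.

| Task, for all signals | Matrices | Exponent | Source |
|---|---|---|---|
| Uniqueness of the sparse solution | Random pattern, Gaussian weights | $d-1$ is reached | Lemma 1 |
| $\ell_1/\ell_1$ recovery by any decoder, or BP | All real matrices | At most $d/2$ | Theorem 3 |
| $\ell_1/\ell_1$ recovery, $d\ge3$ | Random pattern, binary | Every $c<d/2$ is reached | Theorem 1(a) |
| Exact recovery by alignment, $d\ge4$ | Random pattern, Gaussian weights | $d/2-1$ is reached | Theorem 1(b) |
| BP, $d\ge9$ | Random pattern, any weights | At most $\lceil (d+2)/3\rceil$ | Theorem 4 |

Theorem 3 is the main result. It assumes nothing about the positions, magnitudes or precision of the non-zeros. The first and third lines of the table are standard and are included for comparison. The last two show that, on random patterns with $d\ge15$, the usual ordering of the decoders is reversed by a power of $n/k$.

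Earlier bounds on column sparsity, such as [4]–[7], assume a restricted isometry property. This normalizes $P$, whereas recovery from exact samples depends only on its kernel. Arguments that use only linear independence cannot go below the exponent $d-1$. Over a fixed finite alphabet, the exponent $d/2$ is known from the hypergraph Moore bound [8]–[11] and from a related cell-probe bound [12]. To our knowledge it was not known for real weights.

The obstacle is conditioning. Rounding the weights produces a sparse vector whose samples are small but not zero, and a decoder may amplify these samples without limit. We show that, on a suitable subset of the columns, such amplification is confined to a subspace of small dimension.

Several ingredients come from earlier work. Scaling followed by a Frobenius norm estimate is used for rank bounds in [13]. The link between small-set expansion and the number of large singular values appears in [14], and packing arguments for CS appear in [15]. Lemma 2 adapts the Kikuchi graphs of [16], together with the decomposition and edge deletion of [10][11].

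Section II sets up the framework and gives the positive results. Section III removes the weights from a well-spread matrix. Section IV proves the bound for all matrices, Section V treats BP on random patterns, and Section VI concludes.

## II. A FRAMEWORK FOR SPARSE REAL-VALUED PROJECTIONS

A *pattern* assigns to column $i$ a set $\Omega_i$ of rows, outside which that column is zero. For a set of columns $S$, put $\Omega_S=\bigcup_{i\in S}\Omega_i$. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. A decoder has the *$\ell_1/\ell_1$ guarantee* with constant $C_0$ if $\|\hat x-x\|_1\le C_0\sigma_k(x)$ for every $x$.

Call $P$ *$(k,\kappa)$-stable* if

$$\|\nu\|_1\le\kappa\|x\|_1\quad\text{whenever }\nu\text{ is $k$-sparse and }P\nu=Px. \tag{2}$$

If BP recovers all $k$-sparse signals, then (2) holds with $\kappa=1$. The $\ell_1/\ell_1$ guarantee implies (2) with $\kappa=C_0+1$. Indeed, the decoder must return $0$ on zero samples, so $\|\nu-x\|_1\le C_0\sigma_k(\nu-x)\le C_0\|x\|_1$.

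In the *random pattern*, the rows form $d$ blocks of size $m/d$, and each column independently chooses one uniform row in each block.

**Lemma 1.** *There is $c_0=c_0(d)>0$ with the following property. If $1\le c\le d$ and $n\le c_0K(m/K)^c$, then with probability at least $0.99$ the random pattern has $|\Omega_S|\ge(d-c)|S|$ for all $|S|\le K$.*

Proof: Expose the choices of $s$ columns one at a time. Each repeats an earlier row with probability at most $ds/m$. The failure probability is therefore at most

$$\sum_{s\le K}\Big[\frac{en}{s}\,2^d\Big(\frac{ds}{m}\Big)^c\Big]^s\le\sum_{s\ge1}(e2^dd^dc_0)^s. \qquad ■$$

Taking $c=d-1$ and $K=2k$, Hall's theorem shows that with Gaussian weights any $2k$ columns are almost surely independent. This is the first line of the table.

Following [1], a residual $\hat y$ is *aligned* with column $i$ at a row $r\in\Omega_i$, with ratio $\alpha\ne0$, if $\hat y_r=\alpha P_{ri}$. Algorithm 1 combines alignment with the descent on $\|\hat y\|_0$ used in [3][17]. Unlike the decoder of [1], it may revise a coefficient.

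> **Inputs:** $P$ and $y$. **Output:** $\hat x$.
> 1) $\hat x\leftarrow0$, $\hat y\leftarrow y$.
> 2) **While** some column $i$ is aligned with $\hat y$, with a common ratio $\alpha$, at more rows than $\hat y$ has zeros in $\Omega_i$:
> 3) $\quad\hat x_i\leftarrow\hat x_i+\alpha$, $\ \hat y\leftarrow\hat y-\alpha P_{:,i}$.
>
> Algorithm 1. Decoding by alignment.

**Theorem 1.** *There is $c_1=c_1(d)>0$ such that each of the following holds for the random pattern with probability at least $0.99$.*

*(a) Let $d\ge3$, $0<\epsilon\le1/2$ and $n\le c_1k(m/k)^{d/2-\epsilon}$. With all weights equal to one, some decoder has the $\ell_1/\ell_1$ guarantee with constant $1+d/\epsilon$.*

*(b) Let $d\ge4$ and $n\le c_1k(m/k)^{d/2-1}$. With independent Gaussian weights, Algorithm 1 recovers every $k$-sparse signal in at most $dk$ iterations.*

Proof: (a) By Lemma 1, $|\Omega_S|\ge(d/2+\epsilon)|S|$ for $|S|\le2k$. Let $v$ be $2k$-sparse and $S_\lambda=\{i:|v_i|>\lambda\}$. The modulus of a sum is at least twice its largest modulus minus the sum of its moduli. Hence

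$$\|Pv\|_1\ge\int_0^\infty\big(2|\Omega_{S_\lambda}|-d|S_\lambda|\big)\,d\lambda\ge2\epsilon\|v\|_1 .$$

Let $\hat x$ minimize $\|P\hat x-y\|_1$ over $k$-sparse vectors, and let $x'$ be a best $k$-sparse approximation of $x$. Then $\|P(\hat x-x')\|_1\le2d\sigma_k(x)$, which gives the claim.

(b) By Lemma 1, $|\Omega_S|\ge(d/2+1)|S|$ for $|S|\le(d+1)k$. Almost surely, every square submatrix whose pattern has a perfect matching is invertible (see [18] for a related use of generic weights). Let $v\ne0$ have support $S$ with $|S|\le(d+1)k$, and let $Z\subseteq\Omega_S$ be the set of rows where $Pv$ vanishes.

We claim that $|Z|<|S|$. Otherwise choose a minimal non-empty $Z'\subseteq Z$ with at most $|Z'|$ neighbors in $S$. By minimality it has exactly $|Z'|$ neighbors and satisfies Hall's condition. The corresponding square submatrix is invertible, so $v$ vanishes on these neighbors, a contradiction.

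Call a row isolated if it meets $S$ exactly once. For each $i\in S$, take the number of its isolated rows minus the number of its rows in $Z$. A row meeting $S$ in $g$ columns contributes at least $2-g$ to the total, or $(2-g)-2$ if it lies in $Z$. The total is thus at least $2|\Omega_S|-d|S|-2|Z|>0$. So some $i\in S$ passes the test of Algorithm 1 for $\hat y=Pv$, with $\alpha=v_i$.

Every iteration lowers $\|\hat y\|_0$, which is initially at most $dk$. Hence $x-\hat x$ always has at most $(d+1)k$ non-zeros, and the algorithm can stop only at $\hat x=x$. ■

The lower bounds need a setting that is closed under combining columns. A *system* consists of:

- a finite-dimensional normed space $X$ and a subspace $W_0$;
- $D$ *slots*, where slot $j$ is a list of $m_j$ vectors $f_r\in X$, called rows;
- $N$ vectors $a_i\in X$, called columns, such that

$$\|a_i\|\le1,\qquad a_i\equiv\sum_{r\in\Omega_i}c_{ir}f_r\pmod{W_0}. \tag{3}$$

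Here $\Omega_i=\{r_1(i),\dots,r_D(i)\}$ has one row in each slot. Rows have distinct labels, but the vectors $f_r$ may be dependent, equal or zero. The coefficients $c_{ir}$ may also be zero. Write

$$a(v)=\sum_iv_ia_i,\qquad\chi(v)=\sum_iv_i\mathbf 1_{\Omega_i}.$$

Thus $\chi$ is the binary matrix with the same pattern. Let $\deg(r)$ be the number of columns containing $r$, and let $\phi(U)$ be the number of columns with at least two rows in $U$. The system is $(k,\kappa)$-stable if $\|a(\nu)\|\ge\|\nu\|_1/\kappa$ for all $k$-sparse $\nu$.

A matrix $P$ with at most $d$ non-zeros per column gives a system with $W_0=0$ and $d$ slots, each a copy of the standard basis of $X=\mathbb R^m$. The norm is $\|y\|=\min\{\|x\|_1:Px=y\}$ on the range of $P$, extended in any way to $\mathbb R^m$. The two notions of stability then agree.

## III. REMOVING THE WEIGHTS

Let $t,\ell,B$ be positive integers and put $A=B^{1/(2t)}$. Throughout the proofs, $B$ is sufficiently large in terms of the fixed parameters. The constants $C,c>0$ never depend on $B$, $\ell$, $N$ or the weights.

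Call a system *spread* if $\dim W_0\le2t\ell$, all $m_j\le\ell B^t$, and its rows carry a measure $\mu$ of total mass at most $2D$ such that

$$\mu(r)\ge\max\Big\{\frac1{\ell B^t},\frac{\deg(r)}{2N}\Big\},\qquad \phi(U)\le\frac{2N\mu(U)}A\ \text{ whenever }\mu(U)\le\frac1{2B}. \tag{4}$$

The next theorem says that a large supply of near-dependencies of the binary matrix forces a near-dependency of the weighted one.

**Theorem 2.** *For all $D,t\ge1$ and $0<\delta<1$ there are $\eta,c>0$ such that, for large $B$, every spread system has a set $T'$ of at least $cN$ columns with the following property. Let $s>0$, and take any list of more than $\exp(\ell B^{11})$ vectors $v$ supported on $T'$ with*

$$\|v\|_1\le2s,\qquad\|\chi(v)\|_1\le\eta s .$$

*Then two members of the list satisfy $\|a(v)-a(v')\|\le\delta s$.*

Proof: In Steps 1–3, constants depend only on $D$ and $t$.

*Step 1: scaling.* For thresholds $\theta_r>0$, define

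$$\lambda_i=\min\Big\{1,\min_{r\in\Omega_i}\frac{\theta_r}{|c_{ir}|}\Big\},\qquad b_{ir}=\frac{\lambda_ic_{ir}}{\theta_r},\qquad g_r=\theta_rf_r .$$

Then $|b_{ir}|\le1$ and $\lambda_ia_i\equiv\sum_rb_{ir}g_r\pmod{W_0}$. Call column $i$ *heavy* at $r$ if $|b_{ir}|\ge1/2$.

> **Input:** a spread system. **Output:** thresholds $\theta_r$.
> 1) Start with every $\theta_r$ larger than all the coefficients $|c_{ir}|$.
> 2) **While** some row $r$ has $\|g_r\|>1$ and fewer than $N\mu(r)/(4D)$ heavy columns:
> 3) $\quad$ Halve $\theta_r$, and update $\lambda$, $b$ and $g$.
>
> Algorithm 2. Scaling the rows and columns.

The algorithm terminates because each step halves some $\|g_r\|>1$. At all times, fewer than $N\mu(r)/(4D)$ columns have $|b_{ir}|=1$. Indeed, such a column was heavy just before the last halving of $\theta_r$, since halving other thresholds can only decrease $|b_{ir}|$.

A column with $\lambda_i<1$ has $|b_{ir}|=1$ for some $r$. Summing over $r$, at least $N/2$ columns end with $\lambda_i=1$.

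*Step 2: a smoothing inequality.* For $r\ne r'$, let $G(r,r')$ be the number of columns containing both rows, divided by $N\mu(r)$. Put $G(r,r)=0$. The operator $G$ is self-adjoint on $L^2(\mu)$, and its row sums are at most $2D$. We claim that, with $C$ independent of $p\ge2$,

$$\|G|z|\|_{L^p}\le CA^{-1/p}\|z\|_{L^p}+CB^2\|z\|_{L^1}. \tag{5}$$

Let $U=\{r:|z_r|>B^2\|z\|_{L^1}\}$, so that $\mu(U)\le B^{-2}$. The part of $z$ outside $U$ is covered by the second term of (5). Put $V=U\cup\{G\mathbf 1_U>1/A\}$. Then $\mu(V)\le(1+2DA)B^{-2}\le1/(2B)$. The operator $\mathbf 1_{V^c}G\mathbf 1_U$ has $L^\infty$ norm at most $1/A$ and $L^1$ norm at most $2D$.

By (4), every $V'\subseteq V$ has $\langle\mathbf 1_{V'},G\mathbf 1_{V'}\rangle_\mu\le2D^2\mu(V')/A$. So if $V'$ is non-empty, it contains a row with $(G\mathbf 1_{V'})_r\le2D^2/A$. Removing such rows one at a time orders $V$. It gives $\mathbf 1_VG\mathbf 1_V=G_1+G_1^*$, where the triangular part $G_1$ has $L^\infty$ norm at most $2D^2/A$ and $L^1$ norm at most $2D$.

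By Riesz–Thorin interpolation, each of these three operators has $L^p$ norm at most $CA^{-1/p}$. This proves (5).

*Step 3: the exceptional subspace.* Define an operator $L$ on functions of the rows. If $\|g_r\|\le1$, put $(Lz)_r=0$. Otherwise let $(Lz)_r$ be the average, over the columns $i$ heavy at $r$, of

$$-\frac1{b_{ir}}\sum_{r'\in\Omega_i\setminus\{r\}}b_{ir'}z_{r'} .$$

By the stopping rule, $|L|\le8DG$ entrywise. So $L$ is bounded on $L^1$ and $L^\infty$, and $\|Lz\|_{L^p}$ obeys (5) with some constant $C_1$.

Put $K=2t^2$. Iterating (5) with $p=2$ gives

$$\|L^Kz\|_{L^2}\le CB^{-t/2}\|z\|_{L^2}+CB^2\|z\|_{L^1}.$$

There are at most $D\ell B^t$ rows, so the squared Hilbert–Schmidt norm of $L^K$ is

$$\sum_r\frac{\|L^K\mathbf 1_r\|_{L^2}^2}{\mu(r)}\le C(\ell+B^4).$$

Hence at most $C\ell B^{10}$ singular values of $L^K$ exceed $B^{-3}$. Let $W$ be spanned by $W_0$ and the vectors $\sum_r\mu(r)\psi_rg_r$, where $\psi$ runs over the corresponding right singular vectors. Then $\dim W\le C\ell B^{10}$.

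Take any functional of norm at most one that vanishes on $W$, and let $z_r$ be its value at $g_r$. Its value at $\lambda_ia_i$ has modulus at most one, so $\|z-Lz\|_\infty\le2$. Thus $z'=L^Kz$ satisfies

$$\|z-z'\|_\infty\le C,\qquad\|z'-Lz'\|_\infty\le C .$$

The choice of $W$ gives $\|z'\|_{L^2}\le B^{-3}\|z\|_{L^2}$. It follows that $\|z\|_{L^2}\le C$, and then that $\|z'\|_{L^1}\le CB^{-3}$.

Now choose $p$ by $A^{1/p}=2C_1$. We have $p\ge2$ for large $B$. Applying (5) to $z'$ gives $\|z'\|_{L^p}\le C+\frac12\|z'\|_{L^p}$, and so $\|z\|_{L^p}\le C$. Since $B^{t/p}=(2C_1)^{2t^2}$ is a constant, (4) yields

$$\Big(\sum_r|z_r|^p\Big)^{1/p}\le C\ell^{1/p}.$$

By Hölder's inequality and duality, there is $M=M(D,t)$ such that

$$\operatorname{dist}\Big(\sum_r\xi_rg_r,\,W\Big)\le M\sigma\quad\text{whenever }\|\xi\|_1\le\sigma\text{ and }\|\xi\|_\infty\le\sigma/\ell. \tag{6}$$

*Step 4: rounding and packing.* Put $\eta=\delta/(4M(1+2D))$. Among the columns with $\lambda_i=1$, the pigeonhole principle gives a set $T'$ of at least $cN$ columns whose coefficients $b_{ir}$ in each slot $j$ are within $\eta$ of a common number $\beta_j\in[-1,1]$. For $v$ as in the statement,

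$$a(v)\equiv\sum_r\xi_rg_r\pmod{W_0},\qquad\|\xi\|_1\le\|\chi(v)\|_1+D\eta\|v\|_1\le\sigma:=\frac{\delta s}{4M}.$$

At most $\ell$ entries of $\xi$ exceed $\sigma/\ell$ in modulus. Adjoin the corresponding rows to $W$ and apply (6) to the rest. Then $a(v)$ lies within $\delta s/4$ of one of at most $(eDB^t)^\ell$ subspaces, each of dimension at most $C\ell B^{10}$. The nearest point has norm at most $3s$.

In a $w$-dimensional normed space, the ball of radius $3s$ has a $(\delta s/4)$-net of size at most $(1+24/\delta)^w$. So all the vectors $a(v)$ are covered by $\exp(C\ell B^{10})\le\exp(\ell B^{11})$ balls of radius $\delta s/2$. Two of them lie in the same ball. ■

## IV. A NECESSARY CONDITION FOR ALL REAL MATRICES

**Theorem 3.** *For all $d\ge2$, $\epsilon>0$ and $\kappa\ge1$ there is a constant $C$ with the following property. Let $n^\epsilon\le k\le n$, and let $P\in\mathbb R^{m\times n}$ be $(k,\kappa)$-stable with at most $d$ non-zeros in each column. Then*

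$$n\le C\,k\,(m/k)^{d/2+\epsilon}. \tag{7}$$

We first supply the binary near-dependencies. Unequal slot sizes will arise in the proof, so say that a system has *level* $\tau$ if $m_j=\ell B^{h_j}$ for integers $h_j$ with

$$1\le h_j\le\tau,\qquad\sum_jh_j\le2\tau .$$

For a set of slots $I$, write $h(I)=\sum_{j\in I}h_j$.

**Lemma 2.** *Consider a system of level $\tau$ with $D\ge1$ slots and $N\ge\ell B^{\tau+13}$ columns, and put $s=4\ell B^{11}$. If $B$ is large in terms of $D$, there are more than $\exp(\ell B^{11})$ vectors $\nu\in\{0,\pm1\}^N$ with $\|\nu\|_1=s$, $\|\chi(\nu)\|_1\le2D\ell$, and pairwise $\ell_1$ distances at least $s/2$.*

Proof: Let slot 1 be a largest slot. For each set of slots $I\ni1$, put $n_I=\max\{2,B^{h(I^c)-\tau}\}$. Process these sets in order of decreasing cardinality. While $n_I$ remaining columns have the same rows in all slots of $I$, remove them as a *cluster* of type $I$.

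At most $m_1n_{\{1\}}\le3\ell B^\tau$ columns are left over. So the clusters of some type $I$ contain at least $N/2^{D+1}$ columns. Keep only these clusters. Within any of them, at most $n_{I\cup I'}$ columns agree with a given column on a set of slots $I'\subseteq I^c$.

Split $I^c$ into $J$ and $J'$ by repeatedly adding a slot to the lighter side. The two values of $h$ differ by at most $h_1$ and sum to at most $2\tau-h_1$. Hence $h(J),h(J')\le\tau$.

A *state* $\Sigma$ consists of an $\ell$-subset $\Sigma_j$ of each slot $j\notin I$. An ordered pair $(i,i')$ of distinct columns in one cluster defines the following *move*:

- for $j\in J$, replace $r_j(i)$ by $r_j(i')$ in $\Sigma_j$;
- for $j\in J'$, replace $r_j(i')$ by $r_j(i)$ in $\Sigma_j$.

The move is available if every removed row is present and every resulting set still has $\ell$ elements. It is reversed by $(i',i)$, and it adds $\mathbf 1_{\Omega_i}-\mathbf 1_{\Omega_{i'}}$ to the vector

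$$\sum_{j\in J'}\mathbf 1_{\Sigma_j}-\sum_{j\in J}\mathbf 1_{\Sigma_j}. \tag{8}$$

At a uniform state, a given move is available with probability at least $2^{-D}B^{-h(I^c)}$. There are at least $cNn_I$ ordered pairs. So a state has on average at least $cNB^{-\tau}$ available moves.

For a state and a cluster, let $F$ be the set of columns $i''$ in the cluster with $r_j(i'')\in\Sigma_j$ for all $j\in J$. Define $F'$ likewise from $J'$. Condition on $(i,i')$ being available. The slots remain independent, and a row of slot $j$ other than the removed one is present with probability at most $B^{-h_j}$. Grouping the columns $i''$ by the slots of $J$ where they agree with $i$,

$$E|F|\le\sum_{I'\subseteq J}n_{I\cup I'}B^{-h(J\setminus I')}\le2^D\big(2+B^{h(J')-\tau}\big)\le3\cdot2^D .$$

The same bound holds for $F'$. By reversibility, both bounds also hold at the state after the move.

Call an available move *light* if all four of these sets have size at most $24\cdot2^D$. By Markov's inequality, at least half of the available moves are light. Light moves form an undirected multigraph on the states, possibly with loops. Repeatedly deleting states of degree below half the original average leaves a non-empty subgraph of minimum degree at least $cNB^{-\tau}$. One cluster supplies at most $C$ light moves at a state. So every state of this subgraph has moves from at least $c\ell B^{13}\ge s(B+1)$ different clusters.

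Walk $s/2$ steps in the subgraph, each time using a uniformly chosen unused cluster among those that offer a move. For each move $(i,i')$ made, set $\nu_i=1$ and $\nu_{i'}=-1$. Then $\|\nu\|_1=s$, and (8) telescopes to give $\|\chi(\nu)\|_1\le2D\ell$.

Fix a set $Z$ of $s$ columns. Given the past, each step uses a cluster meeting $Z$ with probability at most $1/B$. The probability that at least $s/4$ steps do so is at most $2^{s/2}B^{-s/4}=(4/B)^{s/4}$. Otherwise $\nu$ has at least $s/2$ non-zeros outside $Z$. A greedy choice therefore yields at least $(B/4)^{s/4}>\exp(\ell B^{11})$ vectors as required. ■

Proof of Theorem 3: Any $k$ columns are independent, so $R=m/k\ge1$. We may assume $m\le n$, since otherwise (7) is trivial. We may also assume that $R$ exceeds any given constant $R_0$. Indeed, either $n=O(k)$, or we can append zero rows until $R$ is just above $R_0$, which affects only $C$.

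Fix an integer $H\ge(7d+14)/\epsilon$, and put

$$B=\lceil R^{1/H}\rceil,\qquad\ell=\lfloor k/B^{13}\rfloor,\qquad t=\lceil d(H+14)/2\rceil .$$

Since $k\ge R^\epsilon$, we have $\ell\ge1$ and $m\le\ell B^{H+14}$. After padding its slots with zero vectors, the system of $P$ has level $t$. Also $\ell B^{t+14}\le kB^{t+1}\le CkR^{d/2+\epsilon}$. It is therefore enough to derive a contradiction from $n\ge\ell B^{t+14}$.

We proceed in rounds, each of which lowers the level by one or produces a spread system. A round at level $\tau$ has two parts.

*Elimination.* Suppose that exactly one slot has $h_j=\tau$. Form disjoint pairs of columns sharing their row in that slot. There are at least $(N-\ell B^\tau)/2\ge N/3$ pairs. Replace each pair by a combination $\alpha a_i+\alpha'a_{i'}$, with $|\alpha|+|\alpha'|=1$, in which the shared row cancels.

The new system has two copies of each of the other slots, so it still has level $\tau$. Its order of stability is halved and $\kappa$ is unchanged. Whether or not elimination was needed, we now have one of two cases: all $h_j<\tau$, or there are just two slots and both have $h_j=\tau$.

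*Restriction.* For a row $r$ of slot $j$, put $\mu(r)=1/m_j+\deg(r)/N$. Choose an inclusion-maximal set of rows $U_0$, possibly empty, with

$$\mu(U_0)\le1/B,\qquad\phi(U_0)\ge N\mu(U_0)/A .$$

Suppose first that $\phi(U_0)\ge N/(2AB)$. For some two slots, at least $N/(2ABD^2)$ columns have both of the corresponding rows in $U_0$. Keep only these columns. Since $U_0$ contains at most $m_j/B$ rows of slot $j$, both values $h_j$ can be lowered by one. A slot with $h_j=0$ has $\ell$ rows, and we absorb it into $W_0$. In both cases above, the result has level $\tau-1$.

Suppose instead that $\phi(U_0)<N/(2AB)$, so that $\mu(U_0)<1/(2B)$. Delete the columns counted by $\phi(U_0)$. At least $N/2$ remain. If $\mu(U)\le1/(2B)$, the maximality of $U_0$ shows that the number of remaining columns with two rows in $U$ is at most

$$\phi(U\cup U_0)-\phi(U_0)\le N\mu(U)/A .$$

So (4) holds for the remaining system, and we stop.

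There are at most $t$ rounds. Throughout them, $D\le d2^t$, $\dim W_0\le2t\ell$, and the system is $(\lfloor k/2^t\rfloor,\kappa)$-stable, where $\lfloor k/2^t\rfloor\ge\ell B^{12}$. At level $\tau$,

$$N\ge c\,\ell B^{t+14}(AB)^{-(t-\tau)}\ge c\,\ell B^{\tau+13.5}.$$

The system never loses all its slots, since $W_0$ cannot contain $\ell B^{12}$ independent columns. In particular it never reaches level $0$. So we stop at a spread system with $D\ge1$.

Apply Theorem 2 with $\delta=1/(3\kappa)$. The resulting set $T'$ has at least $\ell B^{\tau+13}$ columns, so Lemma 2 applies to it. For large $B$ we have $2D\ell\le\eta s$. Hence two of the vectors from Lemma 2 satisfy

$$\|a(\nu-\nu')\|\le\frac s{3\kappa}<\frac{\|\nu-\nu'\|_1}{\kappa}.$$

But $\nu-\nu'$ has at most $2s\le\ell B^{12}$ non-zeros. This contradicts stability. ■

## V. ALIGNMENT VERSUS BASIS PURSUIT ON RANDOM PATTERNS

BP requires $\kappa=1$. To defeat it, a sparse signal need not cancel in all the slots. It is enough that the remaining samples be matched by a vector of slightly smaller $\ell_1$ norm.

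**Theorem 4.** *Fix $d\ge9$ and $\epsilon>0$, and put $h=\lceil(d+2)/3\rceil$. Suppose that $k\ge n^\epsilon$ and $n\ge k(m/k)^{h+\epsilon}$. With probability tending to one as $m/k\to\infty$, the random pattern has the following property: for every real matrix $P$ supported on it, some $k$-sparse $x$ is not a minimizer of (1) for $y=Px$.*

Proof: Put $u=d-2h$, so that $1\le u\le h-2$, and put $\delta=1/(4u+4)$. Define $R,H,B,\ell$ as in Section IV, and now let $t=H+14$. Put $q_0=\ell B^{12}$ and $q=2uq_0$. Since $k/(2B)\le q_0\le k$, for large $R$ we have

$$n\ge B\,q_0\,(m/q_0)^h . \tag{9}$$

*Step 1: properties of the pattern.* Take the $d$ blocks as slots, and put $\mu(r)=d/m+\deg(r)/n$. For a set of rows $U$, let $g=d|U|/m$, so that $g\le\mu(U)$. A column has two rows in $U$ with probability at most $g^2$. If $0<g\le1/(2B)$, the Chernoff bound and $n\ge Bm$ give

$$\Pr\big(\phi(U)\ge ng/A\big)\le(eAg)^{ng/A}\le g^{|U|\sqrt B/3}.$$

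There are at most $(ed/g)^{|U|}$ sets of this size. Hence (4) holds with probability $1-o(1)$.

For a set of slots $I$, let $p_I$ count the ordered pairs of columns, possibly equal, that agree on $I$. By Markov's inequality, with probability $1-o(1)$,

$$p_I\le\sqrt B\,\big(n+n^2(d/m)^{|I|}\big)\quad\text{for all }I. \tag{10}$$

Fix such a pattern, and suppose that a matrix supported on it is $(k,1)$-stable. Theorem 2 gives $\eta$ and $T'$. By repeatedly deleting the columns at rows of small degree, we may assume that $N=|T'|\ge cn$ and that every row used by $T'$ has degree at least $cn/m$ in $T'$.

Let $\pi_j$ be the law of $r_j(i)$ for a uniform $i\in T'$, viewed as a vector indexed by the rows. Fix an integer $t_0>2h/\eta$ and put $s=4t_0q$. Then $2s\le k$ for large $B$.

*Step 2: cancelling $2h$ slots.* A *batch* is a sequence $S\in(T')^q$, with multiplicity vector $\mathbf 1_S$. Write $\chi_J(S)$ for the restriction of $\chi(\mathbf 1_S)$ to the slots in $J$.

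Choose disjoint sets $I_1,I_2$ of $u$ slots each. For each $b\in\{1,2\}$, split the slots outside $I_b$ into two sets $J_b,J_b'$ of size $h$. Run two independent chains $S^b_1,\dots,S^b_{2t_0}$, as follows. The first batch is uniform. For odd $\tau$, the batch $S^b_{\tau+1}$ is uniform among those with the same $\chi_{J_b}$ as $S^b_\tau$. For even $\tau$, use $J_b'$ instead. Every batch is then uniformly distributed.

Put $\nu=\sum_{b,\tau}(-1)^\tau\mathbf 1_{S^b_\tau}$. Consecutive terms cancel on the matched slots, so

$$\Big\|\chi(\nu)-\sum_\tau(-1)^\tau\rho_\tau\Big\|_1\le4hq,\qquad\rho_\tau=\chi_{I_1}(S^1_\tau)+\chi_{I_2}(S^2_\tau). \tag{11}$$

We next show that the columns themselves seldom cancel. Let $S$ be a uniform batch, let $|J|=h$, and let $Z$ be a set of at most $2s$ columns determined by $\chi_J(S)$. Put $q_1=\lceil\delta q\rceil$.

To specify a batch with at least $q_1$ entries in $Z$, choose $q_1$ such positions, the entries at all other positions, and the $h$ multisets of rows used at the chosen positions. This determines $Z$, from which the last $q_1$ entries are then chosen. By (9), the probability of such a batch is at most

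$$2^q\Big[\Big(\frac{e(m+q_1)}{q_1}\Big)^h\frac{2s}N\Big]^{q_1}\le2^q(C/B)^{\delta q}. \tag{12}$$

The same bound holds if $Z$ also uses independent randomness.

Fix an $s$-sparse vector $\nu'$. Starting from $-\nu'$, add the signed batches of each chain in reverse order. The later batches of a chain depend on the current one only through one of the vectors $\chi_J$. So (12) applies with $Z$ equal to the support of the partial sum. Except with total probability $e^{-q}$, each batch raises the $\ell_1$ norm by at least $(1-2\delta)q$, and hence

$$\|\nu-\nu'\|_1\ge\|\nu'\|_1+(1-2\delta)s. \tag{13}$$

*Step 3: matching the remaining slots cheaply.* Let $J$ be any set of $u+1$ slots. For $j\in J$, let $U_j$ be independent histograms, each of $q_0$ independent samples from $\pi_j$. On the rows used by $T'$, put $\zeta_j(r)=U_j(r)/(q_0\pi_j(r))$. Define

$$w_i=\frac{q_0}N\prod_{j\in J}\zeta_j(r_j(i)),\qquad i\in T'.$$

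We claim that

$$E\Big\|\chi(w)-\sum_{j\in J}U_j-\sum_{j\notin J}q_0\pi_j\Big\|_1=o(q_0). \tag{14}$$

Let $r$ be a used row of a slot $j_0$. Let $Y_r$ be the average of $\prod_{j\in J\setminus\{j_0\}}\zeta_j(r_j(i))$ over the columns of $T'$ at $r$. Then $\chi(w)_r$ equals $U_{j_0}(r)Y_r$ if $j_0\in J$, and $q_0\pi_{j_0}(r)Y_r$ otherwise. In the first case the two factors are independent. We have $EY_r=1$ and

$$E[\zeta_j(r')\zeta_j(r'')]\le1+C(m/q_0)\mathbf 1_{r'=r''}.$$

Using the lower bound on degrees, then (10), (9) and $u+2\le h$,

$$\sum_r\pi_{j_0}(r)\operatorname{Var}Y_r\le\frac{Cm}{n^2}\sum_{\emptyset\ne I\subseteq J\setminus\{j_0\}}\Big(\frac m{q_0}\Big)^{|I|}p_{I\cup\{j_0\}}\le C\sqrt B\Big(\frac1B+\frac1{q_0}\Big)=o(1).$$

The Cauchy–Schwarz inequality gives (14). Since $w\ge0$, summing over one slot also gives $\|w\|_1=q_0+o(q_0)$ in probability.

Fix a time $\tau$. Identify $I_1\cup I_2$ with $\mathbb Z_{2u}$, and cut each batch into $2u$ sub-batches of size $q_0$. For a shift $z\in\mathbb Z_{2u}$ and a slot $j\in I_b$, take the histogram of the slot-$j$ rows of sub-batch $j+z$ of $S^b_\tau$. For each fixed $z$ these $2u$ histograms are independent, and their sum over all $j$ and $z$ is $\rho_\tau$.

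Apply the construction above to every shift $z$ and to each of the $2u$ cyclic intervals $J$ of length $u+1$. Let $w^\tau$ be the sum of the resulting vectors, divided by $u+1$. Each slot lies in $u+1$ of the intervals. So, up to errors of $\ell_1$ size $o(q)$ in probability, $\chi(w^\tau)$ is $\rho_\tau$ plus a fixed vector independent of $\tau$, and $\|w^\tau\|_1=2qu/(u+1)$.

Put $\bar w=\sum_\tau(-1)^\tau w^\tau$. The fixed vectors cancel. By (11) and the choice of $t_0$, with probability $1-o(1)$,

$$\|\chi(\nu-\bar w)\|_1\le\eta s,\qquad\|\bar w\|_1\le\Big(\frac u{u+1}+\delta\Big)s. \tag{15}$$

*Step 4: the contradiction.* Since $q\ge\ell B^{12}$, we can greedily choose more than $\exp(\ell B^{11})$ pairs $(\nu,\bar w)$ that satisfy (15), and that satisfy (13) for $\nu'=0$ and for every earlier $\nu'$. Any two then have $\|\nu-\nu'\|_1\ge(2-4\delta)s$. Theorem 2, applied to the vectors $\nu-\bar w$, gives two pairs with

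$$\|a(\nu-\nu')\|\le\delta s+\|\bar w\|_1+\|\bar w'\|_1\le(2-5\delta)s<\|\nu-\nu'\|_1 .$$

As $\nu-\nu'$ is $k$-sparse, this contradicts $(k,1)$-stability. ■

For $d\ge15$ we have $h<d/2-1$. Take any exponent between these two values, with $k\ge n^\epsilon$ and $m/k$ large. Then most random patterns let Algorithm 1 recover all $k$-sparse signals, while BP fails on them for every choice of weights.

The exponent in Theorem 4 is correct up to an additive constant. LP decoding succeeds once the expansion exceeds $2d/3+O(1)$ [19], and its success transfers to BP with binary weights [20]. By Lemma 1, BP therefore reaches the exponent $d/3-O(1)$.

## VI. CONCLUSION

For fixed column weight $d\ge3$ and $k\ge n^{\Omega(1)}$, the optimal exponent of constant-factor $\ell_1/\ell_1$ recovery is $d/2$, whether the entries are binary or arbitrary real numbers. Real weights make sparse solutions unique up to the exponent $d-1$, but no stable decoder can use the extra range. Alignment with column weight $d+2$ recovers exactly sparse signals at an exponent that BP cannot exceed with column weight $d$. On random patterns with $d\ge15$, it is strictly better than BP at the same column weight.

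Some questions remain. Our proofs do not cover growing $d$ or $k=n^{o(1)}$. The decoder of Theorem 1(a) is an exhaustive search, while Algorithm 1 assumes exact arithmetic and is not shown to be stable. Over all patterns, the best exponent of BP lies between $d/3-O(1)$ and $d/2$, and we have not determined it.

## References

[1] A. Abdolhosseini Moghadam and H. Radha, "On combinatorial approaches to compressed sensing".

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery", Allerton, 2008.

[3] S. Jafarpour, W. Xu, B. Hassibi, and R. Calderbank, "Efficient and robust compressed sensing using optimized expander graphs", IEEE Trans. Inform. Theory, 2009.

[4] J. Nelson and H. L. Nguyễn, "Sparsity lower bounds for dimensionality reducing maps", STOC, 2013.

[5] V. Guruswami, P. Manohar, and J. Mosheiff, "Sparsity and $\ell_p$-restricted isometry", arXiv:2205.06738.

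[6] M. Nachin, "Lower bounds on the column sparsity of sparse recovery matrices", MIT thesis, 2010.

[7] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, "Restricted isometry property for general p-norms", SoCG, 2015.

[8] A. Naor and J. Verstraëte, "Parity check matrices and product representations of squares", Combinatorica, 2008.

[9] U. Feige, "Small linear dependencies for binary vectors of low weight", in Building Bridges, 2008.

[10] V. Guruswami, P. K. Kothari, and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random", STOC, 2022.

[11] J.-T. Hsieh, P. K. Kothari, and S. Mohanty, "A simple and sharper proof of the hypergraph Moore bound", SODA, 2023.

[12] O. Korten, T. Pitassi, and R. Impagliazzo, "Stronger cell probe lower bounds via local PRGs", 2025.

[13] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem", arXiv:1211.0330.

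[14] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems", FOCS, 2010.

[15] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery", SODA, 2010.

[16] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA", FOCS, 2019.

[17] R. Mendoza-Smith and J. Tanner, "Expander $\ell_0$-decoding", Appl. Comput. Harmon. Anal., 2018.

[18] M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi, "Sparse recovery of nonnegative signals with minimal expansion", IEEE Trans. Signal Processing, 2011.

[19] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors", IEEE Trans. Inform. Theory, 2007.

[20] A. G. Dimakis, R. Smarandache, and P. O. Vontobel, "LDPC codes for compressed sensing", IEEE Trans. Inform. Theory, 2012.
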